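# A short proof of the guarantees of tube-based MPC for recurrent neural networks under corrected regional design conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravasio, La Bella, Farina and Ballarino proposed an output-feedback, tube-based nonlinear model predictive controller (NMPC) for recurrent neural network models with bounded disturbances, designed through regional matrix inequalities. Their main theorem asserts recursive feasibility, constraint satisfaction and convergence to a neighbourhood of the setpoint, given initial feasibility and an initial estimation error in the design ellipsoid. As printed, it needs four corrections: a sign, a factor of two, tightened bounds in the terminal conditions, and the removal of measurement noise from the constrained output. Scalar counterexamples show that none can be omitted. We prove the corrected theorem from one quadratic identity and one induction. The proof treats the global and regional cases together, invokes no stability or MPC theorem, and dispenses with five families of design inequalities. Under the first two corrections, the same identity gives their asymptotic gain theorem for the static control law, with linear gains.

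## 1 Introduction

A recurrent neural network (RNN) with sigmoidal activations is a linear system in feedback with a slope-restricted nonlinearity. Observers and controllers for it can therefore be designed by linear matrix inequalities (LMIs) [3]. Global contraction conditions of this type are studied in [4,14]. Regional conditions, which exploit the narrower range of slopes on a bounded set, are used for equilibrium stability in [6].

Ravasio, La Bella, Farina and Ballarino [11] introduced an incremental regional sector condition and built an output-feedback NMPC scheme on it. The scheme has the two nested tubes of [7] and the optimised initial nominal state of [9]. Its closed-loop properties are the main result of that paper, Theorem 9. We know of no other proof of this theorem. The framework of [5] takes incremental Lyapunov functions as given, that of [12] concerns moving horizon estimation without constraint tightening, and the decentralised scheme of [10] is analysed under state feedback and global conditions.

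The proof in [11] first establishes input-to-state stability (ISS) of the observer and incremental ISS (δISS) of the controlled observer. This takes three propositions and four lemmas (Propositions 2, 4, 7 and Lemmas 1, 8, 10, 11 there). It then checks terminal conditions and appeals to the NMPC theorem of Bayer, Bürger and Allgöwer [2, Theorem 3]. In the regional case the intermediate results depend on each other. The tube result assumes an estimation error bound at all times, while the observer result assumes a locality condition that comes from the tube.

These statements about whole trajectories can be avoided. Consider the chain

$$\text{plant state}\;\to\;\text{estimate}\;\to\;\text{nominal state}\;\to\;\text{equilibrium}.$$

The three differences along it obey one algebraic relation, and the three principal design inequalities are instances of one matrix inequality. The sector condition needed for the step from $k$ to $k+1$ follows from what is already known at time $k$. The contributions are the following.

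*(i)* We give a self-contained proof of the corrected main theorem of [11]. It consists of one identity (Lemma 1), a one-step invariance property (Proposition 2) and the usual shift of the optimal plan.

*(ii)* We show that five families of LMIs in [11] are not needed for this theorem. Proposition 2 also yields the corrected theorem of [11] on the static control law.

*(iii)* We show that the main theorem is false as printed, and that none of our four corrections can be omitted. Each restores a fact that the argument in [11] relies on.

The ingredients are not new. The sector condition and the design matrices come from [11]. The multiplier argument and the test for an ellipsoid to lie in a half-space are classical [3]. The invariance estimate is that of quadratic boundedness [1], and the shift argument is standard [8,9]. Our contribution is the reduction of the theorem to these elementary steps, each of which is proved here.

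Section 2 describes the model and states the lemma. Sections 3, 4 and 5 treat the observer, the control law and the NMPC scheme. Section 6 contains the counterexamples and Section 7 concludes. Appendix A contains the proofs, and Appendix B matches our hypotheses with those of [11].

### Preliminaries

We write $\|v\|_Q^2=v^\top Qv$ and $\mathcal E(Q)=\{v:\|v\|_Q^2\le1\}$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The column vector obtained by stacking $a$ and $b$ is $(a,b)$. When time is omitted, $x^+$ is the successor of $x$. A polyhedron is a finite intersection of closed half-spaces. A label such as (R6a) refers to equation (6a) of [11].

Matrices named $P$ or $Q$, with any subscript, are positive definite, and those named $R$ are positive semidefinite. Matrices named $S$ or $H$ are diagonal, with $S\succ0$ and $H\succeq I$. Scalars named $\gamma$ are positive.

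## 2 Problem statement

### 2.1 The plant model

We use the RNN model in the form (R2):

$$x^+=Ax+Bu+Dw+B_qq(v),\qquad v=\tilde Ax+\tilde Bu+\tilde Dw,\qquad y=Cx+\eta. \tag{1}$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ the input, $y\in\mathbb R^p$ the measurement, $w\in\mathbb R^d$ the disturbance and $\eta$ the noise. The map $q:\mathbb R^\nu\to\mathbb R^\nu$ has components $q_i(v_i)=v_i-\sigma_i(v_i)$.

**Assumption 1.** Each $\sigma_i$ is bounded and continuously differentiable, with $0\le\sigma_i'\le1$ and $\sigma_i'(0)=1$. For all $k\ge0$, $w(k)\in\mathcal E_w:=\mathcal E(Q_w^0)$ and $\eta(k)\in\mathcal E_\eta:=\mathcal E(Q_\eta^0)$. □

The nominal dynamics is $f(x,u)=Ax+Bu+B_qq(\tilde Ax+\tilde Bu)$. Throughout, the setpoint is $\bar y=C\bar x$, where $(\bar x,\bar u)$ is a fixed pair with $\bar x=f(\bar x,\bar u)$.

### 2.2 Incremental sector condition and a quadratic inequality

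For $h>1$, let $\bar v_i(h)>0$ be the largest $r$ such that $q_i'\le1/h$ on $[-r,r]$. For $H=\operatorname{diag}(h_1,\dots,h_\nu)$, define as in [11]

$$\mathcal V(H)=\{v:\ |v_i|\le\bar v_i(h_i)\text{ whenever }h_i>1\}.$$

Let $v,v'\in\mathcal V(H)$ and $\Delta q=q(v)-q(v')$. By the mean value theorem, $\Delta q_i=\theta_i(v_i-v_i')$ with $0\le\theta_i\le1/h_i$. Hence

$$\Delta q^\top S(v-v'-H\Delta q)=\sum_iS_{ii}\,\theta_i(1-h_i\theta_i)(v_i-v_i')^2\ge0. \tag{2}$$

For a block matrix $T=\begin{bmatrix}F&G\\ \tilde F&\tilde G\end{bmatrix}$, put

$$\mathcal M(T;P,Q,R,S,H)=\begin{bmatrix}P-Q&-\tilde F^\top S&0&F^\top P\\ -S\tilde F&2SH&-S\tilde G&B_q^\top P\\ 0&-\tilde G^\top S&R&G^\top P\\ PF&PB_q&PG&P\end{bmatrix}. \tag{3}$$

**Lemma 1.** Let Assumption 1 hold and let $\mathcal M(T;P,Q,R,S,H)\succeq0$. Suppose that $v,v'\in\mathcal V(H)$ and

$$\delta^+=F\delta+G\omega+B_q\big(q(v)-q(v')\big),\qquad v-v'=\tilde F\delta+\tilde G\omega. \tag{4}$$

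Then

$$\|\delta^+\|_P^2\le\|\delta\|_P^2-\|\delta\|_Q^2+\|\omega\|_R^2. \tag{5}$$

If moreover $Q\succeq P/\gamma$, $\delta\in\mathcal E(P/\gamma)$ and $\omega\in\mathcal E(R)$, then $\gamma\ge1$ and

$$\|\delta^+\|_P^2\le(1-1/\gamma)\|\delta\|_P^2+\|\omega\|_R^2\le\gamma. \tag{6}$$

□

See Appendix A for the proof.

## 3 Nonlinear observer design

The observer is

$$\hat x^+=A\hat x+Bu+L(y-C\hat x)+B_qq(\hat v),\qquad \hat v=\tilde A\hat x+\tilde Bu+\tilde L(y-C\hat x). \tag{7}$$

Let $e=x-\hat x$, so that $y-C\hat x=Ce+\eta$. Subtracting (7) from (1) gives (4) for $\delta=e$, $\omega=(w,\eta)$, the pair $(v,\hat v)$ and

$$T_{\rm o}=\left[\begin{array}{c|cc}A-LC&D&-L\\ \hline \tilde A-\tilde LC&\tilde D&-\tilde L\end{array}\right]. \tag{8}$$

**Assumption 2.** The observer design satisfies

$$\mathcal M(T_{\rm o};P_{\rm o},Q_{{\rm o},x},R_{\rm o},S_{\rm o},H_{\rm o})\succeq0,\qquad Q_{{\rm o},x}\succeq P_{\rm o}/\gamma_{\rm o},\qquad \mathcal E_w\times\mathcal E_\eta\subseteq\mathcal E(R_{\rm o}).$$

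□

We write $\mathcal E_{\rm o}=\mathcal E(P_{\rm o}/\gamma_{\rm o})$. The inclusion in Assumption 2 holds if $R_{\rm o}\preceq\frac12\operatorname{diag}(Q_w^0,Q_\eta^0)$.

## 4 Controller design

### 4.1 The control law

Given a nominal state and input $(\tilde x,\tilde u)$, the plant receives

$$u=\tilde u+K\tilde e,\qquad \tilde e=\hat x-\tilde x. \tag{9}$$

Put $A_K=A+BK$, $\tilde A_K=\tilde A+\tilde BK$ and $\tilde v=\tilde A\tilde x+\tilde B\tilde u$. Substitution in (1) and (7) gives

$$v-\tilde v=\tilde A_K\tilde e+\tilde Ae+\tilde Dw,\qquad \hat v-\tilde v=\tilde A_K\tilde e+\tilde LCe+\tilde L\eta. \tag{10}$$

It also gives (4) for $\delta=\tilde e$, $\delta^+=\hat x^+-f(\tilde x,\tilde u)$, $\omega=(\eta,e)$, the pair $(\hat v,\tilde v)$ and

$$T_{\rm c}=\left[\begin{array}{c|cc}A_K&L&LC\\ \hline \tilde A_K&\tilde L&\tilde LC\end{array}\right]. \tag{11}$$

**Assumption 3.** The controller design satisfies

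$$\mathcal M(T_{\rm c};P_{\rm c},Q_{{\rm c},x},R_{\rm c},S_{\rm c},H_{\rm c})\succeq0,\qquad Q_{{\rm c},x}\succeq P_{\rm c}/\gamma_{\rm c},\qquad \mathcal E_\eta\times\mathcal E_{\rm o}\subseteq\mathcal E(R_{\rm c}).$$

□

We write $\mathcal E_{\rm c}=\mathcal E(P_{\rm c}/\gamma_{\rm c})$. The inclusion in Assumption 3 holds if $R_{\rm c}\preceq\frac12\operatorname{diag}(Q_\eta^0,P_{\rm o}/\gamma_{\rm o})$.

The locality constraint is $\tilde v\in\mathbb V$, where $\mathbb V$ is any polyhedron that leaves room for the offsets (10):

$$\begin{aligned}\mathbb V\oplus\tilde A_K\mathcal E_{\rm c}\oplus\tilde A\mathcal E_{\rm o}\oplus\tilde D\mathcal E_w&\subseteq\mathcal V(H_{\rm o}),\\ \mathbb V\oplus\tilde A_K\mathcal E_{\rm c}\oplus\tilde LC\mathcal E_{\rm o}\oplus\tilde L\mathcal E_\eta&\subseteq\mathcal V(H_{\rm o})\cap\mathcal V(H_{\rm c}).\end{aligned} \tag{12}$$

In [11], $\mathbb V$ is the box obtained by subtracting bounds on these offsets from the half-widths $\bar v_i$. If $H_{\rm o}=H_{\rm c}=I$, one can take $\mathbb V=\mathbb R^\nu$.

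**Proposition 2.** Let Assumptions 1–3 hold. Suppose that, at some time, $e\in\mathcal E_{\rm o}$, $\tilde e\in\mathcal E_{\rm c}$, $\tilde v\in\mathbb V$ and the input (9) is applied. Then (6) holds for both the observer data and the controller data. In particular,

$$e^+\in\mathcal E_{\rm o},\qquad \hat x^+-f(\tilde x,\tilde u)\in\mathcal E_{\rm c}.$$

□

See Appendix A for the proof.

### 4.2 The control system

Fixing $(\tilde x,\tilde u)=(\bar x,\bar u)$ in (9) gives the static law of [11]. The next result contains Theorem 6 of that paper, under corrections (C1) and (C2) of Section 5.4. It is not needed for the NMPC result.

**Theorem 3.** Let Assumptions 1–3 hold, let $\tilde A\bar x+\tilde B\bar u\in\mathbb V$, and apply $u=\bar u+K(\hat x-\bar x)$. If $e(0)\in\mathcal E_{\rm o}$ and $\hat x(0)-\bar x\in\mathcal E_{\rm c}$, then

$$\limsup_{k\to\infty}\|x(k)-\bar x\|\le c\Big(\limsup_{k\to\infty}\|w(k)\|+\limsup_{k\to\infty}\|\eta(k)\|\Big),$$

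where $c$ depends only on the design data. □

See Appendix A for the proof.

## 5 MPC control design

### 5.1 Constraint tightening

Let the input and output constraint sets $\mathbb U$ and $\mathbb Y$ be polyhedra. Their tightened versions

$$\tilde{\mathbb U}=\mathbb U\ominus K\mathcal E_{\rm c},\qquad \tilde{\mathbb Y}=\mathbb Y\ominus C(\mathcal E_{\rm c}\oplus\mathcal E_{\rm o})$$

are polyhedra with the same normals and reduced right-hand sides. The admissible nominal pairs form the polyhedron

$$\mathcal Z=\{(x,u):\ u\in\tilde{\mathbb U},\ Cx\in\tilde{\mathbb Y},\ \tilde Ax+\tilde Bu\in\mathbb V\}.$$

### 5.2 Tube-based NMPC design

Fix a horizon $N\ge1$ and weights $\Lambda_x,\Lambda_u\succ0$. Define

$$\ell(x,u)=\|x-\bar x\|_{\Lambda_x}^2+\|u-\bar u\|_{\Lambda_u}^2,\qquad V_{\rm f}(x)=\|x-\bar x\|_{P_{\rm f}}^2,\qquad \mathbb X_{\rm f}=\{x:V_{\rm f}(x)\le\gamma_{\rm f}\}.$$

At time $k$ the controller solves

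$$\begin{aligned}J^\star(k)=\min_{\tilde x_0,\tilde u_0,\dots,\tilde u_{N-1}}\ &\sum_{\tau=0}^{N-1}\ell(\tilde x_\tau,\tilde u_\tau)+V_{\rm f}(\tilde x_N)\\ \text{subject to}\quad&\hat x(k)-\tilde x_0\in\mathcal E_{\rm c},\qquad \tilde x_N\in\mathbb X_{\rm f},\\ &\tilde x_{\tau+1}=f(\tilde x_\tau,\tilde u_\tau),\quad(\tilde x_\tau,\tilde u_\tau)\in\mathcal Z\quad(0\le\tau<N).\end{aligned} \tag{13}$$

It applies (9), where $(\tilde x(k),\tilde u(k))$ is the pair $(\tilde x_0,\tilde u_0)$ of any minimiser.

### 5.3 Terminal ingredients

The auxiliary law is $\kappa(x)=\bar u+K(x-\bar x)$. Consider the polyhedron

$$\mathcal Z_{\rm f}=\{(x,u)\in\mathcal Z:\ \tilde Ax+\tilde Bu\in\mathcal V(H_{\rm f})\}.$$

If $H_{\rm f}\preceq H_{\rm c}$, then $\mathbb V\subseteq\mathcal V(H_{\rm c})\subseteq\mathcal V(H_{\rm f})$, so $\mathcal Z_{\rm f}=\mathcal Z$. Describe $\mathcal Z_{\rm f}$ by finitely many inequalities $a_j(x-\bar x)+b_j(u-\bar u)\le s_j$, and put

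$$g_j=a_j+b_jK,\qquad T_{\rm f}=\begin{bmatrix}A_K&0\\ \tilde A_K&0\end{bmatrix}.$$

**Assumption 4.** The pair $(\bar x,\bar u)$ lies in $\mathcal Z_{\rm f}$, that is, $s_j\ge0$ for all $j$. Moreover,

$$\mathcal M(T_{\rm f};P_{\rm f},\Lambda_x+K^\top\Lambda_uK,0,S_{\rm f},H_{\rm f})\succeq0, \tag{14}$$

$$\begin{bmatrix}P_{\rm f}&g_j^\top\\ g_j&s_j^2/\gamma_{\rm f}\end{bmatrix}\succeq0\quad\text{for all }j. \tag{15}$$

□

### 5.4 Design procedure

We keep the design procedure of [11], and correct that paper in four places.

**(C1) Sign of the noise.** The last block row of (R6a) contains $P_{\rm o}[D\ \ L]$. By (8) this must be $P_{\rm o}[D\ \ {-L}]$, and likewise in the transposed block.

**(C2) Joint bound on noise and estimation error.** The argument in [11] uses $(\eta,e)\in\mathcal E(Q_{w_{\rm c}}^0)$ with $Q_{w_{\rm c}}^0=\operatorname{diag}(Q_\eta^0,P_{\rm o}/\gamma_{\rm o})$. On $\mathcal E_\eta\times\mathcal E_{\rm o}$ this quadratic form reaches 2, so we halve $Q_{w_{\rm c}}^0$.

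**(C3) Terminal bounds.** Conditions (R22c) and (R22d) contain the right-hand sides of $\mathbb Y$ and $\mathbb U$, but are used to deduce membership in $\tilde{\mathbb Y}$ and $\tilde{\mathbb U}$. We use the tightened right-hand sides.

**(C4) Constrained output.** Neither $\tilde{\mathbb Y}$ nor the limit set in [11, Theorem 9] allows for the term $\eta$ in $y$. We state the conclusions for $Cx$ and then deduce those for $y$.

Under the assumptions of [11, Theorem 9] and with (C1)–(C3), every design returned by that procedure satisfies Assumptions 1–4, and its online problem is (13). Appendix B gives the correspondence.

The procedure also imposes (R6d), (R6e), (R16), (R18a) and (R18b), none of which we assume. They serve to make the tightened locality sets non-empty, and admissibility of the equilibrium already ensures this. Assumption 6 of [11] and the interior conditions in its Assumption 7 are not used either.

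### 5.5 Main result

**Theorem 4** (Theorem 9 of [11], corrected)**.** Let Assumptions 1–4 hold, let $e(0)\in\mathcal E_{\rm o}$, and let (13) be feasible at $k=0$. Then:

(a) problem (13) has a minimiser at every $k\ge0$;

(b) $u(k)\in\mathbb U$ and $Cx(k)\in\mathbb Y$ for every $k\ge0$;

(c) $(\tilde x(k),\tilde u(k))\to(\bar x,\bar u)$, and the distance from $Cx(k)$ to $\bar y\oplus C\mathcal E_{\rm c}\oplus C\mathcal E_{\rm o}$ tends to zero. □

See Appendix A for the proof.

By (c), the measurement $y(k)$ converges to the set $\bar y\oplus C\mathcal E_{\rm c}\oplus C\mathcal E_{\rm o}\oplus\mathcal E_\eta$. To enforce $y(k)\in\mathbb Y$, apply the theorem with $\mathbb Y\ominus\mathcal E_\eta$ in place of $\mathbb Y$.

## 6 Numerical examples

In Example $i$, correction (C$i$) is omitted and the other three are made. Assumptions 1–7 and all NMPC design inequalities of [11] hold, but a conclusion of its Theorem 9 fails. We disregard the objectives used to choose among feasible designs, since they do not enter the proof in [11].

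All signals are scalar. In every example

$$\sigma=\tanh,\quad B=C=1,\quad D=\tilde D=0,\quad Q_w^0=Q_\eta^0=1,\quad L=A,\quad \tilde L=\tilde A,\quad K=-A.$$

We take $H_{\rm o}=H_{\rm c}=H_{\rm f}=1$, so all locality conditions are vacuous. The remaining data are $\gamma_{\rm o}=\gamma_{\rm c}=1$ and

$$Q_{{\rm o},x}=S_{\rm o}=P_{\rm o}=r_{\rm o}^{-2},\qquad Q_{{\rm c},x}=\tfrac12S_{\rm c}=P_{\rm c}=r_{\rm c}^{-2},\qquad S_{\rm f}=P_{\rm f}=\Lambda_x+K^2\Lambda_u,$$

$$R_{\rm o}=\tfrac12I,\qquad R_{\rm c}=\lambda\operatorname{diag}(1,r_{\rm o}^{-2}).$$

Here $\lambda=\frac12$ with (C2) and $\lambda=1$ without it. The radii of $\mathcal E_{\rm o}$ and $\mathcal E_{\rm c}$ are $r_{\rm o}$ and $r_{\rm c}$. Unless stated otherwise, $\mathbb Y=\bar x+[-100,100]$. Whenever $|\hat x-\bar x|\le r_{\rm c}$, the constant plan $(\bar x,\bar u)$ is the unique minimiser of (13).

**Example 1.** Let $A=B_q=\tilde A=\tilde B=1$, $r_{\rm o}=\sqrt2$ and $r_{\rm c}=5$. With $\varphi(t)=2t-\tanh t$, the plant and observer are $x^+=\varphi(x+u)$ and $\hat x^+=\varphi(y+u)$.

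At a vector $(\delta,\xi,\omega,z)$, and with $s=\eta+e$, the printed observer matrix, the controller matrix and the terminal matrix have the respective quadratic forms

$$\tfrac12\big[\xi^2+w^2+(z+\xi+\eta)^2\big],$$

$$\tfrac1{25}\big[(z+\xi+s)^2+3(\xi-s)^2-4s^2\big]+\tfrac12\eta^2+\tfrac14e^2,$$

$$P_{\rm f}\big[\xi^2+(z+\xi)^2\big].$$

All are non-negative, the second because $s^2\le6(\frac12\eta^2+\frac14e^2)$.

Take $\bar x=\varphi(10)$, $\bar u=10-\bar x$, $\mathbb U=\bar u+[-5.1,5.1]$ and $\mathbb X_{\rm f}=\bar x+[-0.1,0.1]$. Then $\tilde{\mathbb U}=\bar u+[-0.1,0.1]$. Note that $1.99\le\varphi'\le2$ on $[9,\infty)$.

Start from $x(0)=\hat x(0)=\bar x$, with $\eta(0)=-1$ and $\eta(1)=1$. Then $x(1)=\bar x$ and $e(1)=\varphi(10)-\varphi(9)\in[1.99,2]$, which is outside $\mathcal E_{\rm o}$. The constant plan is still optimal at $k=1$, so $\hat x(2)=\varphi(11+e(1))>\bar x+5.9$. Any plan at $k=2$ must therefore have $\tilde x_0\ge\bar x+0.9$. But $\tilde x_\tau\ge\bar x+0.9$ implies $\tilde x_{\tau+1}\ge\varphi(10.8)>\bar x+0.9$. Thus (13) is infeasible at $k=2$ for every $N$.

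In the other examples $B_q=\tilde A=\tilde B=0$ and $\bar x=\bar u=0$. The sign in (C1) is then immaterial, and (14) holds. The observer and controller inequalities reduce to

$$r_{\rm o}^2\ge2A^2,\qquad \lambda r_{\rm c}^2\ge A^2(1+r_{\rm o}^2).$$

**Example 2.** Let $A=2$, $\lambda=1$, $r_{\rm o}=3$, $r_{\rm c}=7$, $\mathbb U=[-15,15]$ and $\mathbb X_{\rm f}=[-\frac12,\frac12]$. Then $\tilde{\mathbb U}=[-1,1]$. From $\hat x(0)=0$, $x(0)=3$ and $\eta(0)=1$ we get $\hat x(1)=8$. Any plan at $k=1$ has $\tilde x_0\ge1$, and $\tilde x_\tau\ge1$ implies $\tilde x_{\tau+1}=2\tilde x_\tau+\tilde u_\tau\ge1$. Thus (13) is infeasible at $k=1$ for every $N$.

**Example 3.** Let $A=2$, $r_{\rm o}=3$, $r_{\rm c}=9$, $\mathbb U=[-19,19]$ and $N=1$. Again $\tilde{\mathbb U}=[-1,1]$, but the untightened terminal conditions allow $\mathbb X_{\rm f}=[-9.5,9.5]$. For $\hat x(0)=14$, the plan $\tilde x_0=5$, $\tilde u_0=-1$ is feasible. With $x(0)=17$ and $\eta(0)=1$ we get $\hat x(1)=36+u(0)\ge17$. Any plan at $k=1$ has $\tilde x_0\ge8$ and $\tilde x_1\ge15$, so (13) is infeasible.

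**Example 4.** Let $A=0$, $r_{\rm o}=r_{\rm c}=0.1$, $\mathbb U=\mathbb Y=[-0.5,0.5]$ and $\mathbb X_{\rm f}=[-0.3,0.3]$. From $x(0)=\hat x(0)=0$ and $\eta\equiv1$ we get $x\equiv0$ and $y\equiv1$. The measurement neither lies in $\mathbb Y$ nor approaches $\bar y\oplus C\mathcal E_{\rm c}\oplus C\mathcal E_{\rm o}=[-0.2,0.2]$.

## 7 Conclusions

With the four corrections, the guarantees of the NMPC scheme of [11] follow from one quadratic inequality, applied to the estimation error, the tube error and the terminal error. The locality constraint keeps the sector condition valid one step at a time, so no ISS or δISS property has to be established first. Optimality is used only in a comparison with the shifted plan. As in [13], feasibility, constraint satisfaction and convergence therefore persist for any solver that returns a feasible plan costing no more than the shifted one.

## Appendix A: Proofs of the main results

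**Proof of Lemma 1.** Let $\Delta q=q(v)-q(v')$ and evaluate the quadratic form of (3) at $\zeta=(\delta,\Delta q,\omega,-\delta^+)$. By (4), the last block row and column contribute $-2\|\delta^+\|_P^2+\|\delta^+\|_P^2$. The blocks containing $S$ contribute $-2\Delta q^\top S(v-v'-H\Delta q)$. Therefore

$$\|\delta\|_P^2-\|\delta\|_Q^2+\|\omega\|_R^2-\|\delta^+\|_P^2=\zeta^\top\mathcal M\zeta+2\Delta q^\top S(v-v'-H\Delta q).$$

The right-hand side is non-negative by $\mathcal M\succeq0$ and (2), which proves (5).

Under the additional hypotheses, the first diagonal block of $\mathcal M$ gives $P\succeq Q\succeq P/\gamma$, so $\gamma\ge1$. Then (5) yields

$$\|\delta^+\|_P^2\le(1-1/\gamma)\|\delta\|_P^2+\|\omega\|_R^2\le(\gamma-1)+1=\gamma.\qquad\square$$

**Proof of Proposition 2.** By (10) and (12), $v\in\mathcal V(H_{\rm o})$ and $\hat v\in\mathcal V(H_{\rm o})\cap\mathcal V(H_{\rm c})$. All the ellipsoids contain zero, so (12) also gives $\tilde v\in\mathcal V(H_{\rm c})$. Assumptions 2 and 3 give $(w,\eta)\in\mathcal E(R_{\rm o})$ and $(\eta,e)\in\mathcal E(R_{\rm c})$. Apply Lemma 1 to the pair $(v,\hat v)$ with $T_{\rm o}$, and to the pair $(\hat v,\tilde v)$ with $T_{\rm c}$. □

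**Proof of Theorem 3.** Use Proposition 2 with $(\tilde x,\tilde u)=(\bar x,\bar u)$. By induction, $e(k)\in\mathcal E_{\rm o}$, $\tilde e(k)\in\mathcal E_{\rm c}$ and both instances of (6) hold for all $k$. The errors are bounded, so we can take upper limits in (6) and rearrange:

$$\limsup\|e\|_{P_{\rm o}}^2\le\gamma_{\rm o}\limsup\|(w,\eta)\|_{R_{\rm o}}^2,\qquad \limsup\|\tilde e\|_{P_{\rm c}}^2\le\gamma_{\rm c}\limsup\|(\eta,e)\|_{R_{\rm c}}^2.$$

The claim follows from $x-\bar x=e+\tilde e$ and the equivalence of norms. □

**Proof of Theorem 4.**

*1. Terminal step.* Let $z\in\mathbb X_{\rm f}$ and $\delta=z-\bar x$. Apply the Cauchy–Schwarz inequality for the semidefinite form (15) to the vectors $(\delta,0)$ and $(0,1)$:

$$(g_j\delta)^2\le\|\delta\|_{P_{\rm f}}^2\,s_j^2/\gamma_{\rm f}\le s_j^2.$$

Since $s_j\ge0$, this gives $(z,\kappa(z))\in\mathcal Z_{\rm f}\subseteq\mathcal Z$. Hence both $v=\tilde Az+\tilde B\kappa(z)$ and $v'=\tilde A\bar x+\tilde B\bar u$ lie in $\mathcal V(H_{\rm f})$. They satisfy (4) with $T_{\rm f}$, $\omega=0$ and $\delta^+=f(z,\kappa(z))-\bar x$. By (14) and (5),

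$$V_{\rm f}\big(f(z,\kappa(z))\big)+\ell(z,\kappa(z))\le V_{\rm f}(z). \tag{A.1}$$

In particular, $f(z,\kappa(z))\in\mathbb X_{\rm f}$.

*2. Induction.* Suppose that $e(k)\in\mathcal E_{\rm o}$ and that (13) is feasible at time $k$. Both hold at $k=0$. The feasible set is closed, and the cost is continuous and coercive in $(\tilde x_0,\tilde u_0,\dots,\tilde u_{N-1})$. A minimiser therefore exists. Let $(\tilde x_\tau,\tilde u_\tau)$ be the one used by the controller.

Its first pair meets the hypotheses of Proposition 2, so

$$e(k+1)\in\mathcal E_{\rm o},\qquad \hat x(k+1)-\tilde x_1\in\mathcal E_{\rm c}.$$

Put $\tilde u_N=\kappa(\tilde x_N)$ and $\tilde x_{N+1}=f(\tilde x_N,\tilde u_N)$. By step 1, $(\tilde x_N,\tilde u_N)\in\mathcal Z$ and $\tilde x_{N+1}\in\mathbb X_{\rm f}$. Thus the shifted plan $(\tilde x_1,\tilde u_1,\dots,\tilde u_N)$ is feasible at time $k+1$. This closes the induction and proves (a).

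*3. Constraints and convergence.* For every $k$ we now have

$$u(k)-\tilde u(k)\in K\mathcal E_{\rm c},\qquad x(k)-\tilde x(k)\in\mathcal E_{\rm c}\oplus\mathcal E_{\rm o}. \tag{A.2}$$

Since $\tilde u(k)\in\tilde{\mathbb U}$ and $C\tilde x(k)\in\tilde{\mathbb Y}$, this proves (b).

By (A.1) at $z=\tilde x_N$, the shifted plan costs at most $J^\star(k)-\ell(\tilde x(k),\tilde u(k))$. Hence

$$0\le J^\star(k+1)\le J^\star(k)-\ell(\tilde x(k),\tilde u(k)).$$

Summing gives $\sum_k\ell(\tilde x(k),\tilde u(k))\le J^\star(0)$. As $\Lambda_x,\Lambda_u\succ0$, it follows that $(\tilde x(k),\tilde u(k))\to(\bar x,\bar u)$. Together with (A.2), this proves (c). □

## Appendix B: Correspondence with the design conditions of [11]

This appendix checks that the corrected hypotheses of [11] imply ours. Appendix A does not depend on it. Assumptions 1–3 of [11] imply our Assumption 1, and its Assumptions 4 and 5 supply the equilibrium and the polyhedra.

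*Observer.* Put $R_{\rm o}=Q_{{\rm o},w_{\rm o}}$, and write the two gain variables of (R6a) as $P_{\rm o}L$ and $S_{\rm o}\tilde L$. With (C1), condition (R6a) is the first condition of Assumption 2. Condition (R6c) is the second, and (R6b) implies the third.

*Controller.* In terms of the variables of (R11), put

$$P_{\rm c}=Q_{\rm c}^{-1},\quad S_{\rm c}=U_{\rm c}^{-1},\quad K=ZQ_{\rm c}^{-1},\quad Q_{{\rm c},x}=P_{\rm c}\tilde Q_{{\rm c},x}P_{\rm c},\quad R_{\rm c}=Q_{{\rm c},w_{\rm c}}.$$

Congruence by $\operatorname{diag}(P_{\rm c},S_{\rm c},I,P_{\rm c})$ turns (R11a) into the first condition of Assumption 3. Congruence by $P_{\rm c}$ turns (R11c) into the second. With (C2), condition (R11b) implies the third.

*Online problem.* Take $\mathbb V=\mathcal V_{\rm o}(H_{\rm o})\cap\mathcal V_{\rm c}(H_{\rm c})$, with the boxes defined in Section 5.2 of [11]. With (C2), their half-widths are the $\bar v_i$ minus upper bounds on the moduli of the components of (10). So (12) holds, and (R20) is (13).

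*Terminal ingredients.* Condition (R22b) is (14) with its zero block row and column removed. Assumption 7 of [11] gives $(\bar x,\bar u)\in\mathcal Z$. With (C3), conditions (R22c) and (R22d) are (15) for the rows of $\tilde{\mathbb Y}$ and $\tilde{\mathbb U}$. Conditions (R22f) and (R22g) give (15) for each pair of opposite faces of the two boxes, since they use the smaller of the two slacks.

No further rows are needed, because the procedure returns $H_{\rm f}\preceq H_{\rm c}$, so that $\mathcal Z_{\rm f}=\mathcal Z$. To see this, note that both matrices are searched along the sequence $(1+j\epsilon_h)I$, $j=0,1,\dots$ At $H_{\rm f}=H_{\rm c}$, Assumption 3 shows that (14) holds for $(P_{\rm f},S_{\rm f})=t(P_{\rm c},S_{\rm c})$ once $tQ_{{\rm c},x}\succeq\Lambda_x+K^\top\Lambda_uK$. Every other constraint of (R22) has the form (15), which holds for small $\gamma_{\rm f}$ exactly when $s_j\ne0$ or $g_j=0$. This is automatic for (R22e), and does not depend on $H_{\rm f}$ or $P_{\rm f}$ for the rest. If the search terminates, it therefore does so no later than at $H_{\rm c}$.

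*Static law.* Theorem 6 of [11] concerns a design that also satisfies (R11d)–(R11h). After congruence by $P_{\rm c}$ in the first block, each of (R11d)–(R11f) reads

$$\begin{bmatrix}\Pi&g^\top\\ g&s^2\end{bmatrix}\succeq0,\qquad s=\bar v_i-|(\tilde A\bar x+\tilde B\bar u)_i|,$$

with $s\ge0$ by (R11g) and (R11h). Let $\xi$ be $(\tilde e,\eta,e)$, $(\tilde e,e,w)$ or $(\tilde e,e,\eta)$, respectively. Then $g\xi$ is the $i$-th component of the relevant offset in (10). With (C2), $\|\xi\|_\Pi^2\le1$ whenever each part of $\xi$ lies in its ellipsoid, and the Cauchy–Schwarz inequality gives $|g\xi|\le s$. Hence $\mathbb V=\{\tilde A\bar x+\tilde B\bar u\}$ satisfies (12), and Theorem 3 applies.
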